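# A short proof of the Zhang–Li condition for global maximizers of the sum of the trace ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns the global maximizers of
$$\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)$$
subject to $V\in\mathbb R^{m\times\ell}$ and $V^\top V=I_\ell$, where $1\le\ell<m$, the matrices $A,B,C$ are real symmetric, and $B$ is positive definite. Zhang and Li (2014) proved that each global maximizer is an orthonormal eigenbasis of an associated matrix $E(V)$ for its $\ell$ largest eigenvalues. We derive their theorem from one elementary identity and the intermediate value theorem, with no case distinction and no appeal to optimality theory. The same identity sharpens their condition for local maximizers. It also gives an explicit ascent step at every KKT point that violates the global condition.

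**Keywords** trace ratio, Stiefel manifold, nonlinear eigenvalue problem, optimality condition, plane rotation

**MSC(2010)** 65F15, 15A18, 90C26

## 1 Introduction

Let $A,B,C\in\mathbb R^{m\times m}$ be symmetric with $B$ positive definite, and let $1\le\ell<m$. These assumptions hold throughout. The problem of interest is
$$\max_{V^\top V=I_\ell} f(V),\qquad f(V):=\frac{\phi_A(V)}{\phi_B(V)}+\phi_C(V),\tag{1.1}$$
where $\phi_X(V):=\operatorname{tr}(V^\top XV)$. Zhang and Li [7] tied it to the nonlinear eigenvalue problem
$$E(V)V=VM_V,\tag{1.2}$$
in which
$$E(V):=\frac{1}{\phi_B(V)}A-\frac{\phi_A(V)}{[\phi_B(V)]^2}B+C,\qquad M_V:=V^\top E(V)V.$$
A feasible solution of (1.2) is called a KKT point. Their main result [7, Theorem 4.1] says that at a global maximizer, (1.2) holds and $M_V$ carries the $\ell$ largest eigenvalues of $E(V)$. This is the basis of the self-consistent-field iteration in [8].

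The case $\ell=1$ is due to Zhang [5]. Sums of Rayleigh quotients were later treated by Zhang and Chang [6] through the S-lemma, and in the Hermitian setting by Lu, Prajapati, Sharma and Bora [4] through the convexity of a joint numerical range. These works concern a single vector. Li [3] obtains conclusions of the same type for general $\ell$ from an ascent hypothesis, which he verifies for convex compositions of trace functions; he notes that (1.1) is not among these.

The only earlier proof for general $\ell$ that we know is the one in [7]. It first develops first and second order optimality conditions on the Stiefel manifold. It then rotates one column of $V$, separates two sign cases, and in each case locates a root of an equation containing a radical, so that the rotation preserves $\phi_B$ or $\phi_C$.

We keep three ideas from [7]: the rotation of one column, the formula for the increment of $f$ (their Lemma 4.2, rederived below in one line), and the aim of preserving $\phi_B$. Exchanging one basis vector for a vector outside the subspace is also the standard route to the Aufbau principle in quantum chemistry; see [2] and [1, Theorem 2]. Our simplification is to divide out the factor $\sin\theta$ common to all increments along the rotation, and to use the resulting inequalities on the *closed* interval $[0,\pi]$. This gives the following:

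(1) A short, self-contained proof of [7, Theorem 4.1].

(2) At a local maximizer, $M_V$ carries the $\ell-1$ largest eigenvalues of $E(V)$ together with the $\ell$-th or the $(\ell+1)$-st. This strengthens [7, Theorem 3.1].

(3) At a KKT point that violates the global condition, a rotation through an explicit angle increases $f$. The nondegeneracy assumption [7, (5.2)] is not needed.

Section 2 contains the whole proof of the main theorem. Items (2) and (3) are by-products, proved in Sections 3 and 4. Section 5 closes the note.

**Notation.** We write $\mathbb O^{m\times\ell}:=\{V\in\mathbb R^{m\times\ell}:V^\top V=I_\ell\}$. The column space of $V$ is $\mathcal R(V)$, and its orthogonal complement is $\mathcal R(V)^\perp$. The eigenvalues of a symmetric matrix $X$, counted with multiplicity, are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. Vectors are set in bold.

## 2 The condition at a global maximizer

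**Theorem 2.1** (Zhang and Li [7]). *Every global maximizer $V$ of* (1.1) *satisfies* (1.2) *and*
$$\lambda_i(M_V)=\lambda_i(E(V)),\qquad 1\le i\le\ell.\tag{2.1}$$
*In other words, $V$ is an orthonormal eigenbasis of $E(V)$ for its $\ell$ largest eigenvalues.*

In [7] the matrix $C$ is first made positive definite by a shift. No such step is needed here. The proof rests on the following computation.

Fix $V\in\mathbb O^{m\times\ell}$ and put $b:=\phi_B(V)>0$ and $E:=E(V)$. Given unit vectors $\boldsymbol v\in\mathcal R(V)$ and $\boldsymbol u\in\mathcal R(V)^\perp$, we rotate $\boldsymbol v$ towards $\boldsymbol u$:
$$\boldsymbol w_\theta:=\boldsymbol v\cos\theta+\boldsymbol u\sin\theta,\qquad W_\theta:=V+(\boldsymbol w_\theta-\boldsymbol v)\boldsymbol v^\top V.$$
For a symmetric matrix $X$, let
$$h_X(\theta):=(\boldsymbol u^\top X\boldsymbol u-\boldsymbol v^\top X\boldsymbol v)\sin\theta+2\,\boldsymbol u^\top X\boldsymbol v\cos\theta.$$

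**Lemma 2.2.** *For every real $\theta$, we have $W_\theta\in\mathbb O^{m\times\ell}$ and*
$$\phi_B(W_\theta)\,[f(W_\theta)-f(V)]=\sin\theta\,\bigl[\,b\,h_E(\theta)+h_B(\theta)h_C(\theta)\sin\theta\,\bigr].\tag{2.2}$$

*Proof.* Take an orthogonal $Z\in\mathbb R^{\ell\times\ell}$ with first column $V^\top\boldsymbol v$. Then $VZ$ has first column $\boldsymbol v$, and $W_\theta Z$ is $VZ$ with this column replaced by $\boldsymbol w_\theta$, a unit vector orthogonal to the other columns. Hence $W_\theta\in\mathbb O^{m\times\ell}$, and for symmetric $X$,
$$\Delta_X:=\phi_X(W_\theta)-\phi_X(V)=\boldsymbol w_\theta^\top X\boldsymbol w_\theta-\boldsymbol v^\top X\boldsymbol v=h_X(\theta)\sin\theta.\tag{2.3}$$
With $\rho:=\phi_A(V)/b$ we have $bE=A-\rho B+bC$, and therefore
$$\phi_B(W_\theta)\,[f(W_\theta)-f(V)]=\Delta_A-\rho\Delta_B+(b+\Delta_B)\Delta_C=b\Delta_E+\Delta_B\Delta_C.$$
Substituting (2.3) gives (2.2). □

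*Proof of Theorem* 2.1. Let $\boldsymbol v\in\mathcal R(V)$ and $\boldsymbol u\in\mathcal R(V)^\perp$ be arbitrary unit vectors. The left side of (2.2) is nonpositive, so
$$b\,h_E(\theta)+h_B(\theta)h_C(\theta)\sin\theta\le0$$
on $(0,\pi)$, and by continuity on $[0,\pi]$. At the two endpoints this reads $\pm2b\,\boldsymbol u^\top E\boldsymbol v\le0$. Thus $\boldsymbol u^\top E\boldsymbol v=0$, and we can divide by $\sin\theta$ once more:
$$b\,(\boldsymbol u^\top E\boldsymbol u-\boldsymbol v^\top E\boldsymbol v)+h_B(\theta)h_C(\theta)\le0$$
on $(0,\pi)$, and again on $[0,\pi]$. Since $h_B(\pi)=-h_B(0)$, the function $h_B$ vanishes somewhere in $[0,\pi]$. Evaluating there gives $\boldsymbol u^\top E\boldsymbol u\le\boldsymbol v^\top E\boldsymbol v$.

As $\boldsymbol u$ and $\boldsymbol v$ were arbitrary, the equality $\boldsymbol u^\top E\boldsymbol v=0$ shows that $\mathcal R(V)$ and $\mathcal R(V)^\perp$ are invariant under $E$, which is (1.2). The inequality, applied to eigenvectors, shows that no eigenvalue of $E$ on $\mathcal R(V)^\perp$ exceeds an eigenvalue on $\mathcal R(V)$, which is (2.1). □

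**Remark 2.3.** The zero of $h_B$ may be an endpoint of $[0,\pi]$. There $\mathcal R(W_\theta)=\mathcal R(V)$, and the inequality $f(W_\theta)\le f(V)$ carries no information. In [7] this situation is excluded beforehand by the second order theory. After division by $\sin^2\theta$, an endpoint serves as well as any other zero.

## 3 The condition at a local maximizer

If $V$ is a KKT point, then $\boldsymbol u^\top E\boldsymbol v=0$ for all $\boldsymbol u,\boldsymbol v$ as above, and (2.2) becomes
$$\phi_B(W_\theta)\,[f(W_\theta)-f(V)]=\sin^2\theta\,\bigl[\,b\gamma+h_B(\theta)h_C(\theta)\,\bigr],\tag{3.1}$$
where $\gamma:=\boldsymbol u^\top E\boldsymbol u-\boldsymbol v^\top E\boldsymbol v$. Small angles alone already determine all but one of the eigenvalues of $M_V$.

**Theorem 3.1.** *Every local maximizer $V$ of* (1.1) *satisfies* (1.2) *and*
$$\lambda_i(M_V)=\lambda_i(E(V))\quad(1\le i<\ell),\qquad \lambda_\ell(M_V)\in\{\lambda_\ell(E(V)),\,\lambda_{\ell+1}(E(V))\}.$$

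*Proof.* For any unit $\boldsymbol v\in\mathcal R(V)$ and $\boldsymbol u\in\mathcal R(V)^\perp$, the left side of (2.2) is nonpositive when $|\theta|$ is small. Dividing by $\sin\theta$ and letting $\theta\to0$ from each side gives $\boldsymbol u^\top E\boldsymbol v=0$. So (1.2) and (3.1) hold. Dividing (3.1) by $\sin^2\theta$ and letting $\theta\to0$ gives
$$b\gamma+4(\boldsymbol u^\top B\boldsymbol v)(\boldsymbol u^\top C\boldsymbol v)\le0.$$
In particular,
$$\boldsymbol u^\top B\boldsymbol v=0\quad\Longrightarrow\quad\boldsymbol u^\top E\boldsymbol u\le\boldsymbol v^\top E\boldsymbol v.\tag{3.2}$$

Let $\mu_1\ge\cdots\ge\mu_\ell$ and $\nu_1\ge\cdots\ge\nu_{m-\ell}$ be the eigenvalues of $E$ on $\mathcal R(V)$ and $\mathcal R(V)^\perp$, with orthonormal eigenvectors $\boldsymbol v_i$ and $\boldsymbol u_j$. We apply (3.2) twice.

- If $\ell\ge2$, the plane spanned by $\boldsymbol v_{\ell-1},\boldsymbol v_\ell$ contains a unit vector $\boldsymbol v$ orthogonal to $B\boldsymbol u_1$. Hence $\nu_1\le\boldsymbol v^\top E\boldsymbol v\le\mu_{\ell-1}$.
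- If $m-\ell\ge2$, the plane spanned by $\boldsymbol u_1,\boldsymbol u_2$ contains a unit vector $\boldsymbol u$ orthogonal to $B\boldsymbol v_\ell$. Hence $\nu_2\le\boldsymbol u^\top E\boldsymbol u\le\mu_\ell$.

The eigenvalues of $E$ in descending order are therefore
$$\mu_1,\ \dots,\ \mu_{\ell-1},\ \max\{\mu_\ell,\nu_1\},\ \min\{\mu_\ell,\nu_1\},\ \nu_2,\ \dots,\ \nu_{m-\ell}.$$
Since $\mu_i=\lambda_i(M_V)$, the theorem follows. □

For $\ell=1$ this is [5, Theorem 3.3]. For $2\ell\le m$ it implies the bound $\lambda_1(M_V)\ge\lambda_{2\ell}(E(V))$ of [7, Theorem 3.1], whose proof also uses a direction that annihilates the cross term in $B$.

The alternative $\lambda_{\ell+1}$ cannot be dropped from the theorem. Take $m=2$, $\ell=1$, and
$$A=\begin{bmatrix}0&2\\2&2\end{bmatrix},\quad B=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad C=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$
Then
$$f\bigl([\cos\theta,\sin\theta]^\top\bigr)=-\frac{\sin^2\theta\,\cos2\theta}{1+\sin\theta\cos\theta},$$
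so $V=[1,0]^\top$ is a local maximizer. Here $E(V)=\operatorname{diag}(0,1)$ and $M_V=0=\lambda_2(E(V))$.

## 4 An ascent step at a KKT point

Let $V$ be a KKT point that violates (2.1). Then $E$ has unit eigenvectors $\boldsymbol v\in\mathcal R(V)$ and $\boldsymbol u\in\mathcal R(V)^\perp$ with $\gamma>0$. The scheme of [7, Section 5] is guaranteed to improve such a point under an assumption that includes $\boldsymbol u^\top B\boldsymbol v\neq0$ in its nontrivial branch. Formula (3.1) provides a suitable angle in all cases.

**Proposition 4.1.** *Let $V$ be a KKT point, and let $\boldsymbol v\in\mathcal R(V)$ and $\boldsymbol u\in\mathcal R(V)^\perp$ be unit vectors with $\gamma>0$.*

(a) *If $\boldsymbol u^\top B\boldsymbol v\ne0$, define $\theta\in(0,\pi)$ by*
$$\cot\theta=\frac{\boldsymbol v^\top B\boldsymbol v-\boldsymbol u^\top B\boldsymbol u}{2\,\boldsymbol u^\top B\boldsymbol v}.$$
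*Then $f(W_\theta)-f(V)=\gamma\sin^2\theta>0$.*

(b) *If $\boldsymbol u^\top B\boldsymbol v=0$, put*
$$\kappa:=|\boldsymbol u^\top B\boldsymbol u-\boldsymbol v^\top B\boldsymbol v|\,\bigl(|\boldsymbol u^\top C\boldsymbol u-\boldsymbol v^\top C\boldsymbol v|+2|\boldsymbol u^\top C\boldsymbol v|\bigr)$$
*and define $\theta\in(0,\pi/2]$ by $\sin\theta=b\gamma/(b\gamma+\kappa)$. Then $f(W_\theta)-f(V)\ge b\gamma\sin^3\theta/\phi_B(W_\theta)>0$.*

*Proof.* In (a) we have $h_B(\theta)=0$, so $\phi_B(W_\theta)=b$ by (2.3), and (3.1) gives the claim. In (b) we have $|h_B(\theta)h_C(\theta)|\le\kappa\sin\theta$. The bracket in (3.1) is thus at least $b\gamma-\kappa\sin\theta=b\gamma\sin\theta$. □

## 5 Concluding remarks

The global condition, the local condition and the ascent step all come from the single identity (2.2). The proof of Theorem 2.1 uses only that $V$ cannot be improved by rotating one vector of $\mathcal R(V)$. Positive definiteness of $B$ enters only through $\phi_B>0$ on $\mathbb O^{m\times\ell}$, so the results hold for any symmetric $B$ with that property.

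As in [7], the conditions obtained are necessary ones. We make no claim that they suffice for optimality, or that repeating the step of Section 4 leads to a global maximizer.
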